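# An order barrier for directional Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Levin and Ben-Israel and of Argyros for directional Newton methods are of order two. We determine, to within 0.03, how far this order can be raised by choosing the directions. We consider smooth functions, zeros with nonzero gradient, and directions satisfying the usual angle condition. A direction may depend on all values and gradients computed so far, and finitely many Hessians may be evaluated during a run. For every such rule, and almost every Gaussian analytic perturbation of any given function, the order is at most $2.6956\ldots$, the real root of $(\tau-1)^2(\tau-2)=2$. An explicit rule attains order $8/3$ whenever the Hessian at the zero changes sign on the admissible directions.

*2020 Mathematics Subject Classification.* Primary 65H05, 65H10; Secondary 65Y20.

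*Key words and phrases.* Directional Newton method, maximal order, iteration with memory, lower error bound.

## 1. Introduction

We consider the computation of a zero of a $C^\infty$ function $F:\mathcal D\to\mathbb R$, where $\mathcal D\subseteq\mathbb R^n$ is open and convex and $n\ge2$. Such equations arise when surfaces are intersected and when feasible points of optimization problems are sought [1], [7].

The directional Newton method (DNM) is
$$x_{k+1}=x_k+h_k,\qquad h_k=-\frac{F(x_k)}{\nabla F(x_k)\cdot d_k}\,d_k\qquad(k\ge0).\tag{1.1}$$
As in [1, Remark 3.4], we fix $\xi\in(0,1)$ and impose the angle condition
$$d_k\in\mathcal K(x_k),\qquad \mathcal K(x)=\{d:\ \|d\|=1,\ |\nabla F(x)\cdot d|\ge\xi\|\nabla F(x)\|\}.\tag{1.2}$$

Levin and Ben-Israel [7] proved quadratic convergence under Kantorovich-type hypotheses. Argyros [1] weakened these hypotheses and obtained finer bounds of the form $\|x_k-x^\star\|\le Cq^{2^k}$. Later refinements of the majorizing sequences, such as [2], keep the exponent $2^k$. The directional Halley and quasi-Halley methods [6] are faster, but they change the step and need an additional evaluation in every iteration.

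We ask how far the exponent can be improved while keeping (1.1) and (1.2). The leading term of $F(x_{k+1})$ is $\frac12h_k^TF''(x_k)h_k$. One may therefore try to infer from stored values and gradients a direction on which the Hessian almost vanishes.

The closest limitation known to us is due to Brent, Winograd and Wolfe [3]. For scalar iterations that use $F$, $F'$ and unlimited memory, they showed that the maximal order is three. We prove that (DNM) has a lower barrier, and we nearly attain it. At zeros $x^\star$ with $\nabla F(x^\star)\ne0$ we obtain the following.

1. For every direction rule and almost every Gaussian analytic perturbation of a given function, a run that evaluates finitely many Hessians satisfies $\|x_k-x^\star\|\ge q^{\tau^k}$ for some $q>0$. Here
$$(\tau-1)^2(\tau-2)=2,\qquad\tau=2.6956\ldots.\tag{1.3}$$
2. If $d^TF''(x^\star)d$ changes sign on $\mathcal K(x^\star)$, an explicit rule has order $8/3=2.6666\ldots$. It evaluates finitely many Hessians, and exactly five from a sufficiently close starting point.
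3. If this form has no zero on $\mathcal K(x^\star)$, every rule has order exactly two.

We count evaluations, not arithmetic operations. The exact optimal order in $[8/3,\tau]$ is left open.

All vector norms are Euclidean. We write $H[d]=d^THd$ and $\varepsilon_k=|F(x_k)|$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2. Convergence order analysis

**Definition 2.1.** At step $k$, a *rule* knows $x_0,\dots,x_k$, the values and gradients there, and the Hessians it has requested before. It decides whether to request $F''(x_k)$ and then selects $d_k\in\mathcal K(x_k)$. Its decisions are Borel functions of these data and, possibly, of an independent random seed. The iteration stops if it leaves $\mathcal D$ or meets a zero of $F$ or $\nabla F$.

A zero $z$ is *regular* if $\nabla F(z)\ne0$. It is *indefinite* if, in addition, $F''(z)[d]$ takes both signs on $\mathcal K(z)$. A run is *regular* if it never stops and converges to a regular zero $x^\star\in\mathcal D$.

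Near a regular zero, (1.1), (1.2) and Taylor's formula give
$$\|h_k\|\asymp\varepsilon_k,\qquad F(x_{k+1})=\tfrac12\|h_k\|^2\big(F''(x_k)[d_k]+O(\varepsilon_k)\big).\tag{2.1}$$
Thus $\varepsilon_{k+1}=O(\varepsilon_k^2)$. A run started close enough to the zero stays in any prescribed ball about it, and is regular unless it hits a zero exactly. This remains true under small $C^2$ perturbations of $F$. Summing the steps of a regular run gives
$$\|x_k-x^\star\|\asymp\varepsilon_k.\tag{2.2}$$

A lower error bound cannot hold for all functions, since affine equations are solved in one step. We therefore fix any $F^0\in C^\infty(\mathcal D)$ and any $\sigma>0$, and consider
$$F=F^0+G,\qquad G(x)=\sigma\sum_{\nu\in\mathbb N_0^n}\zeta_\nu\frac{x^\nu}{\sqrt{\nu!}},\tag{2.3}$$
where the $\zeta_\nu$ are independent standard normal variables. Almost surely $G$ is entire. For a polynomial $p=\sum p_\nu x^\nu$, put $\|p\|_*^2=\sigma^{-2}\sum\nu!\,p_\nu^2$.

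Each of our two theorems rests on a lemma proved in the appendix.

**Lemma 2.2.** *Apply a deterministic rule to (2.3) from a fixed $x_0$. Let the polynomial $p$ and the vector $w$ be Borel functions of the data obtained at $x_0,\dots,x_{k-1}$, with $p=0$ if the run does not reach $x_k\in\mathcal D$. Assume that each evaluation made at $x_0,\dots,x_{k-1}$ gives zero when applied to $p$. Let $\Lambda f$ denote either $f(x_k)$ or $f''(x_k)[w]$. Then*
$$\mathbb P\big(\|p\|_*\,|\Lambda F|<\delta\,|\Lambda p|\big)\le\delta\qquad(\delta>0).$$

**Lemma 2.3.** *Let $(\theta_1,\dots,\theta_5)=(4096,1536,576,216,81)$ and $A\ge1$. Let $f(t,y)$ be smooth on a disc centered at $0\in\mathbb R^2$, with derivatives of order at most seven bounded by $A$. Assume that $f$ and $\nabla f$ vanish at $0$ and at five points $(T_i,Y_i)$ of the disc satisfying*
$$A^{-1}\le |T_i|\,r^{-3\theta_i}\le A,\qquad A^{-1}\le |Y_i|\,r^{-5\theta_i}\le A.$$
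*There are $C,r_0>0$, depending only on $A$, such that if $0<r\le r_0$, then*
$$|f_{tt}(0)|\le Cr^{21994},\qquad |f_{ty}(0)|+|f_{yy}(0)|\le Cr.$$

The main result is the following lower bound.

**Theorem 2.4.** *Fix a rule and a point $x_0\in\mathcal D$, and let $F$ be given by (2.3). With probability one:*

(i) *no iterate is a zero of $F$;*

(ii) *if the run is regular and requests finitely many Hessians, then there is $q\in(0,1)$, depending on the run, such that*
$$\|x_k-x^\star\|\ge q^{\tau^k}\qquad\text{for all }k\ge0.\tag{2.4}$$

*Proof.* By conditioning on the seed, we may assume that the rule is deterministic. For (i), apply Lemma 2.2 to $p=\prod_{j<k}\|x-x_j\|^4$ and let $\delta\to0$. We prove (ii) in four steps.

*Step 1: test polynomials.* Fix an integer $K\ge0$ and orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Write $x_k=(t_k,y_k)$. As long as $t_K,\dots,t_k$ are distinct, we construct $n\times n$ polynomial matrices $N_k(t)$ such that
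$$\Phi_k(t,y)=N_k(t)\binom1y\ \text{ vanishes at }x_K,\dots,x_{k-1},\qquad \det N_k(t)=\pm\prod_{j=K}^{k-1}(t-t_j).$$
Start with $N_K=I$. Given $N_k$, the number $\rho_k=\|\Phi_k(x_k)\|$ is positive, since $N_k(t_k)$ is invertible. Let $U_k$ be the Householder reflection, or the identity, that maps $\Phi_k(x_k)$ to $(\rho_k,0,\dots,0)^T$. Then
$$N_{k+1}(t)=\operatorname{diag}(t-t_k,1,\dots,1)\,U_kN_k(t)$$
has the required properties.

Write $U_k\Phi_k=(\psi_k,\phi_k)$, where $\psi_k$ is scalar and $\phi_k=A_k(t)+B_k(t)y$ has $n-1$ components. Thus
$$\psi_k(x_k)=\rho_k,\qquad\phi_k(x_k)=0,\qquad\Phi_{k+1}=\big((t-t_k)\psi_k,\ \phi_k\big).$$
Put $\beta_k=\det B_k$. Replacing the first column of $U_kN_k$ by $U_k\Phi_k$ does not change the determinant. Hence
$$\psi_k(t,y)\,\beta_k(t)=\pm\prod_{j=K}^{k-1}(t-t_j)\qquad\text{whenever }\phi_k(t,y)=0.\tag{2.5}$$
In particular $\beta_k(t_k)\ne0$, so near $x_k$ the set $\{\phi_k=0\}$ is a curve parametrized by $t$. Let $w_k$ be its tangent vector at $x_k$ with first component $1$.

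Define
$$p_k=\Theta\psi_k^2,\qquad\Theta(x)=\prod_{j<K}\|x-x_j\|^4,$$
provided the construction reaches index $k$ and no Hessian was requested at $x_K,\dots,x_{k-1}$. Otherwise put $p_k=0$ and $w_k=0$. Lemma 2.2 with $\delta=k^{-2}$ and the Borel–Cantelli lemma show that, almost surely, for all large $k$,
$$|p_k(x_k)|\le k^2\|p_k\|_*\,\varepsilon_k,\qquad |p_k''(x_k)[w_k]|\le k^2\|p_k\|_*\,|F''(x_k)[w_k]|.\tag{2.6}$$
Outside one null set, this holds for every $K$ and every member of a countable family of coordinate systems whose $t$-axes are dense among all axes. From now on we fix a regular run outside this null set that requests finitely many Hessians. Constants may depend on the run.

*Step 2: estimates for all large indices.* Choose the $t$-axis close to the direction of $\nabla F(x^\star)$. Then choose $K$ so that, for $j\ge K$, no Hessian is requested and
$$\varepsilon_j<1,\qquad|t_{j+1}-t_j|\ge\tfrac\xi2\|h_j\|,\qquad\sum_{i>j}\|h_i\|\le\tfrac\xi4\|h_j\|.$$
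It follows that $|t_k-t_j|\asymp\varepsilon_j$ uniformly for $K\le j<k$. So the construction never stops.

Write $a_k\lesssim b_k$ if $a_k\le e^{Ck^2}b_k$ for some constant $C$ and all large $k$ under consideration. By induction, the components of $\Phi_k$ have degree at most $k+1$, and the absolute values of their coefficients sum to at most $C^{k+1}$. Consequently $\Phi_k$, $\psi_k$, $\phi_k$, $B_k$, $\beta_k$ and their first two derivatives are $\lesssim1$ in norm on bounded sets. Since $\deg p_k=O(k)$, we also have $\|p_k\|_*\lesssim1$. Moreover $\Theta(x_k)\to\Theta(x^\star)>0$.

Set
$$W_k=\prod_{j=K}^{k-1}\varepsilon_j,\qquad\eta_k=\frac{\rho_{k+1}}{\varepsilon_k},\qquad\alpha_k=\frac{\varepsilon_{k+1}}{\varepsilon_k^2}.$$
As $\Phi_{k+1}(x_k)=0$, we have $\eta_k\lesssim1$. Identity (2.5) gives $\rho_k|\beta_k(t_k)|\gtrsim W_k$, and hence $\rho_k\gtrsim W_k$. Therefore
$$W_k\lesssim\eta_k\lesssim1,\qquad|\beta_k(t_k)|\gtrsim\frac{W_{k-1}}{\eta_{k-1}}\gtrsim W_{k-1}.\tag{2.7}$$
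The first inequality in (2.6) gives $\varepsilon_k\gtrsim\rho_k^2$, so
$$\varepsilon_k\gtrsim W_k^2,\qquad\alpha_k\gtrsim\eta_k^2.\tag{2.8}$$

*Step 3: fast indices.* Call $k$ *fast* if $\varepsilon_{k-1}\le e^{-k^3}W_{k-1}$. Throughout this step $k$ is large and fast. We shall prove
$$\eta_k\gtrsim\eta_{k-1}W_{k-1}^2\tag{2.9}$$
and
$$\eta_{k-1}^2\lesssim\alpha_k+\frac{\eta_k\eta_{k-1}}{W_{k-1}}.\tag{2.10}$$

We have $\varepsilon_k\le C\varepsilon_{k-1}^2\le Ce^{-k^3}W_k\lesssim e^{-k^3}\rho_k$. Since $|\psi_k(x_{k+1})-\rho_k|\lesssim\varepsilon_k$, it follows that $\psi_k(x_{k+1})\ge\rho_k/2$. The first component of $\Phi_{k+1}(x_{k+1})$ now gives $\eta_k\gtrsim\rho_k=\varepsilon_{k-1}\eta_{k-1}$. Together with (2.8), this proves (2.9).

For any vector $s$ with first component $1$, the vector $\phi_k'(x_k)s$ equals $B_k(t_k)$ applied to the last $n-1$ components of $s-w_k$. Cramer's rule and (2.7) yield
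$$\|s-w_k\|\lesssim\frac{\eta_{k-1}}{W_{k-1}}\,\|\phi_k'(x_k)s\|.\tag{2.11}$$
We apply this to $s_j=h_j/(t_{j+1}-t_j)$ for $j=k-1$ and $j=k$. These vectors have norm at most $2/\xi$.

Since $\phi_k$ vanishes at $x_{k-1}$ and $x_k$, Taylor's formula gives $\|\phi_k'(x_k)s_{k-1}\|\lesssim\varepsilon_{k-1}$. Thus $\|s_{k-1}-w_k\|\lesssim e^{-k^3}$, and $w_k$ is bounded. Since $\|\phi_k(x_{k+1})\|\le\rho_{k+1}$, we similarly get $\|\phi_k'(x_k)s_k\|\lesssim\eta_k+\varepsilon_k\lesssim\eta_k$. By (2.1), $|F''(x_k)[s_k]|\le C(\alpha_k+\varepsilon_k)$. So (2.11) implies
$$|F''(x_k)[w_k]|\lesssim\alpha_k+\varepsilon_k+\frac{\eta_k\eta_{k-1}}{W_{k-1}}.\tag{2.12}$$

To bound the left side from below, take the logarithmic derivative of (2.5) along the curve:
$$\frac{\nabla\psi_k(x_k)\cdot w_k}{\rho_k}=\sum_{j=K}^{k-1}\frac1{t_k-t_j}-\frac{\beta_k'(t_k)}{\beta_k(t_k)}.$$
The sum is dominated by its last term and has modulus $\asymp1/\varepsilon_{k-1}$. The last quotient has modulus $\lesssim1/W_{k-1}\le e^{-k^3}/\varepsilon_{k-1}$. Hence $|\nabla\psi_k(x_k)\cdot w_k|\gtrsim\eta_{k-1}$. By the product rule,
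$$\big|p_k''(x_k)[w_k]-2\Theta(x_k)(\nabla\psi_k(x_k)\cdot w_k)^2\big|\lesssim\rho_k=\varepsilon_{k-1}\eta_{k-1}\lesssim e^{-k^3}\eta_{k-1}^2.$$
The second inequality in (2.6) therefore gives $|F''(x_k)[w_k]|\gtrsim\eta_{k-1}^2$. Insert this in (2.12). The term $\varepsilon_k\le C\varepsilon_{k-1}^2\lesssim e^{-2k^3}\eta_{k-1}^2$ can be absorbed on the left, and (2.10) follows.

*Step 4: the recurrence.* Let $c=2/(\tau-1)$. By (1.3),
$$0<c<2,\qquad2+c=\tau c,\qquad c+\tau-2=\tau(\tau-2).$$
For large fast $k$ we claim that
$$\alpha_k\eta_k^c\gtrsim(\eta_{k-1}W_{k-1})^{2+c}.\tag{2.13}$$
If the second term on the right of (2.10) is the larger, then $\eta_k\gtrsim\eta_{k-1}W_{k-1}$, and (2.8) gives the claim. Otherwise $\alpha_k\gtrsim\eta_{k-1}^2$. In that case (2.9) gives the claim, because $W_{k-1}\le1$ and $2c\le2+c$.

Define
$$Z_k=\varepsilon_{k+1}\,\varepsilon_k^{\tau-2}\,W_k^{\tau(\tau-2)}\,\eta_k^c.$$
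For large fast $k$, (2.13) and the identities for $c$ give
$$Z_k=\alpha_k\eta_k^c\,\varepsilon_k^\tau\,(\varepsilon_{k-1}W_{k-1})^{\tau(\tau-2)}\gtrsim Z_{k-1}^\tau.$$

Now let $k$ be large and not fast. The ratios $R_j=\varepsilon_j/W_j$ satisfy $R_{j+1}=\alpha_jR_j\le CR_j$ and $R_{k-1}>e^{-k^3}$. So $R_j\ge e^{-2k^3}$ for $K\le j<k$. From $W_K=1$ and $W_{j+1}=R_jW_j^2$ we obtain $W_k\ge\exp(-2k^32^k)$. By (2.7) and (2.8),
$$\eta_k\gtrsim W_k,\qquad\varepsilon_k\gtrsim W_k^2,\qquad\varepsilon_{k+1}\gtrsim W_k^6.$$
Hence $Z_k\ge\exp(-Ck^32^k)$.

In both cases $L_k=\max\{0,-\log Z_k\}$ satisfies
$$L_k\le\tau L_{k-1}+Ck^32^k.$$
As $\tau>2$, this gives $L_k=O(\tau^k)$. Finally $\varepsilon_{k+1}\gtrsim Z_k$, so (2.2) yields (2.4) for large $k$. Decreasing $q$ covers the remaining indices. $\square$

**Remark 2.5.** Perturbations that vanish doubly at the earlier iterates go back to [3]. They lead to (2.8), which corresponds to the barrier three. The update of $N_k$ is borrowed from rational interpolation [11], and Gaussian conditioning on adaptive data is standard [10].

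The additional ingredient is (2.10). A step that follows the curve $\{\phi_k=0\}$ misses the null directions of the Hessian. A step that leaves the curve lands where the stored data determine $F$ less accurately.

We now construct a rule that nearly reaches the barrier. For unit vectors $u,v$, let
$$\mu(x;u,v)=\min\big\{-F''(x)[u],\ F''(x)[v],\ \nabla F(x)\cdot u-\xi\|\nabla F(x)\|,\ \nabla F(x)\cdot v-\xi\|\nabla F(x)\|\big\},$$
and let $\mu^*(x)$ be its maximum over all pairs. At an indefinite zero $\mu^*$ is positive, as one sees by changing signs of the vectors and tilting them slightly towards the gradient. The *arc* of a pair consists of the unit vectors $au+bv$ with $a,b\ge0$. Note that $a+b\ge1$ on the arc.

Call step $j$ *successful* if
$$\tfrac14\varepsilon_j^{2/3}\le\frac{F(x_{j+1})}{\|h_j\|^2}\le\varepsilon_j^{2/3}.\tag{2.14}$$
Aiming at a small positive residual, instead of zero, keeps the iterates in a position suitable for interpolation.

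**Definition 2.6.** Rule (R) maintains a current pair $(u,v)$, initially absent. Step $k$ is as follows.

(a) Suppose the five preceding steps were successful and used the current pair, and that both $\nabla F(x_k)\cdot u$ and $\nabla F(x_k)\cdot v$ are at least $\xi\|\nabla F(x_k)\|$. Among the polynomials of degree at most $11$ matching $F$ and $\nabla F$ at $x_{k-5},\dots,x_k$, let $P_k$ have the coefficient vector of least norm. Put $H_k=P_k''(x_k)$.

(b) Otherwise request $H_k=F''(x_k)$. If $\mu^*(x_k)\le0$, discard the pair, use the normalized gradient as $d_k$, and skip (c). If $\mu^*(x_k)>0$, keep the current pair provided it exists and $\mu(x_k;u,v)\ge\mu^*(x_k)/2$. Failing that, choose the lexicographically first maximizing pair.

(c) Let $d_k$ be the first point of the arc from $u$ to $v$ with $H_k[d_k]=\varepsilon_k^{2/3}$. If there is none, let $d_k=u$.

These directions always satisfy (1.2). The polynomial $P_k$ exists by Kergin's theorem [5], in the form given in [8]. For nodes $z_0,\dots,z_{11}\in\mathcal D$, the polynomial
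$$\sum_{m=0}^{11}\int_{\Sigma_m}D^mF\Big(\sum_{i=0}^m\lambda_iz_i\Big)(x-z_0,\dots,x-z_{m-1})\,d\lambda\tag{2.15}$$
matches $F$ at every node and $\nabla F$ at every repeated node. Here $\Sigma_m$ is the standard simplex, with volume $1/m!$. Formula (2.15) also shows that the coefficients of $P_k$ are uniformly bounded while the nodes stay in a compact ball in $\mathcal D$.

**Theorem 2.7.** *Let $F\in C^\infty(\mathcal D)$.*

(i) *Every regular run of (R) with an indefinite limit requests finitely many Hessians and satisfies*
$$\|x_{k+1}-x^\star\|\asymp\|x_k-x^\star\|^{8/3}.\tag{2.16}$$

(ii) *If $F(x_0)\ne0$ and $x_0$ is close enough to an indefinite zero, then the run is regular and has an indefinite limit. It requests Hessians exactly at $x_0,\dots,x_4$.*

*Proof.* Let $z$ be an indefinite zero and $\mu_0=\mu^*(z)$. Take a closed ball $V\subset\mathcal D$ about $z$ on which $|\mu(x;u,v)-\mu(z;u,v)|\le\mu_0/10$ for all pairs. Call a pair *good* if $\mu\ge\mu_0/4$ throughout $V$.

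A pair kept or chosen in (b) at a point of $V$ is good. A pair newly chosen there has $\mu\ge0.7\mu_0>\mu^*/2$ on $V$. It is therefore never replaced while the iterates remain in $V$.

We claim that, if $V$ is small enough, step $k$ with a good pair is successful in each of two cases: it uses (b) and $x_k\in V$, or it uses (a) and $x_{k-5},\dots,x_k\in V$. The constants below depend only on $F$, $z$ and $\xi$.

In case (b), the equation in (c) has a solution by the intermediate value theorem, and (2.1) gives (2.14).

In case (a), choose $e_1$ on the arc with $F''(x_k)[e_1]=0$. Complete it to an orthonormal basis $e_1,e_2$ of $\operatorname{span}\{u,v\}$ with $u\cdot e_2<0<v\cdot e_2$. On this plane,
$$F''(x_k)[d]=(d\cdot e_2)(l\cdot d)$$
for a bounded vector $l$. Since the pair is good, $l\cdot u$ and $l\cdot v$ are at least $\mu_0/4$. The same bound then holds on the whole arc, so
$$|F''(x_k)[d]|\asymp|d\cdot e_2|\qquad\text{on the arc}.\tag{2.17}$$

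Let $k-5\le j<k$. Success of these steps and (2.1) give
$$\varepsilon_{j+1}\asymp\varepsilon_j^{8/3},\qquad F''(x_j)[d_j]\asymp\varepsilon_j^{2/3},\qquad\|x_j-x_k\|=O(\varepsilon_j).$$
Hence $F''(x_k)[d_j]\asymp\varepsilon_j^{2/3}$, and (2.17) gives $|d_j\cdot e_2|\asymp\varepsilon_j^{2/3}$. Now $x_k-x_j$ lies in the plane and equals $h_j+O(\varepsilon_j^{8/3})$. Thus
$$|(x_j-x_k)\cdot e_1|\asymp\varepsilon_j,\qquad|(x_j-x_k)\cdot e_2|\asymp\varepsilon_j^{5/3}.$$

Define $r$ by $\varepsilon_{k-5}=r^{243}$. It is as small as we wish when $V$ is small. We have $\varepsilon_{k-i}\asymp r^{3\theta_i}$ for $1\le i\le5$, and $\varepsilon_k\asymp r^{32768}$. So Lemma 2.3 applies to
$$f(t,y)=(F-P_k)(x_k+te_1+ye_2).$$
Since $21994>1+\frac23\cdot32768$, the lemma and (2.17) give, on the arc,
$$\big|H_k[d]-F''(x_k)[d]\big|\le Cr\big(\varepsilon_k^{2/3}+|F''(x_k)[d]|\big).$$
For small $V$ this implies $H_k[u]<\varepsilon_k^{2/3}<H_k[v]$. So the equation in (c) has a solution, and every solution satisfies $F''(x_k)[d_k]=(1+O(r))\varepsilon_k^{2/3}$. By (2.1), the step is successful. This proves the claim.

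For (i), take $z=x^\star$ and suppose that (b) occurs infinitely often. Then the pair is eventually good and constant, so all late steps are successful. But then (a) applies at all late steps, a contradiction. Hence (a) applies eventually, which requires all late steps to be successful. Now (2.14), (2.1) and (2.2) give (2.16).

For (ii), take $x_0$ so close to $z$ that the run stays in $V$. The pair chosen at step $0$ is never replaced. Every step is successful, so no iterate is a zero, and (a) applies exactly when $k\ge5$. The limit lies in $V$, where $\mu^*>0$, so it is indefinite. $\square$

**Remark 2.8.** Semilocal criteria that involve the directions only through (1.2), such as [1, Remark 3.4], apply to (R) unchanged. The idea of raising the order by fitting a free parameter to stored data goes back to Traub [9]. Least-norm interpolation models are common in derivative-free optimization; see [4] for bounds on their Hessians along sample directions.

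## 3. Special cases and applications

We first record when the order two in [1] and [7] is exact.

**Corollary 3.1.** *Suppose a run is regular and $F''(x^\star)[d]\ne0$ for every accumulation point $d$ of $\{d_k\}$. Then $\|x_{k+1}-x^\star\|\asymp\|x_k-x^\star\|^2$. In particular, this holds for every rule if $F''(x^\star)[d]$ has no zero on $\mathcal K(x^\star)$.*

*Proof.* By compactness, $|F''(x_k)[d_k]|$ is eventually bounded away from zero. Apply (2.1) and (2.2). $\square$

Next we state the barrier without reference to probability. Call a number $\kappa>1$ *attainable* if some deterministic rule has the following property: for every smooth $F$, every regular run with an indefinite limit requests finitely many Hessians and satisfies $\|x_k-x^\star\|=O(q^{\kappa^k})$ for some $q\in(0,1)$.

**Corollary 3.2.** *For every $n\ge2$ and $\xi\in(0,1)$, the supremum $\kappa^\star$ of the attainable numbers satisfies*
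$$\tfrac83\le\kappa^\star\le\tau.$$

*Proof.* The first inequality follows from Theorem 2.7. For the second, fix a rule. Let $F^0(x)=x^{(1)}+x^{(1)}x^{(2)}$, where superscripts denote coordinates. The origin is an indefinite zero for every $\xi$.

Take $x_0$ close to the origin and $\sigma$ small. With positive probability, $G$ is so small in $C^2$ near the origin that the run either hits a zero or is regular with an indefinite limit. By Theorem 2.4, for some such $G$ the run is regular and either requests infinitely many Hessians or satisfies (2.4). So this rule attains no $\kappa>\tau$. $\square$

**Example 3.3.** Consider the function of [1, Example 3.3] on the whole plane:
$$F(t,y)=\frac{t^3+y^3}2-b,\qquad F''(t,y)=3\operatorname{diag}(t,y).$$
At the zero computed in [1], both coordinates are positive. By Corollary 3.1, every regular run converging there has order exactly two, whatever admissible directions are used.

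Now let $b=7/16$, $z=(1,-\frac12)$ and $\xi=1/\sqrt2$. Then $F(z)=0$ and $\nabla F(z)$ is parallel to $(4,1)$. The vectors $u=(2,3)/\sqrt{13}$ and $v=(1,0)$ make angles with it whose cosines are $11/\sqrt{221}>\xi$ and $4/\sqrt{17}>\xi$. Moreover
$$F''(z)[u]=-\tfrac3{26},\qquad F''(z)[v]=3.$$
So $z$ is indefinite. From every sufficiently close $x_0$ with $F(x_0)\ne0$, rule (R) converges with order $8/3$, with all directions within $45^\circ$ of the gradient.

**Remark 3.4.** The barrier comes from the step length prescribed in (1.1). If that length is free, one may restrict $F$ to a transversal line and use Hermite interpolation at the last two iterates. This already gives order $1+\sqrt3=2.732\ldots>\tau$ [9]. For almost every function (2.3), no regular run of (DNM) with finitely many Hessians matches this order, even with unlimited memory.

## Appendix

*Proof of Lemma 2.2.* Let $b_\nu=\sigma x^\nu/\sqrt{\nu!}$. If $L$ evaluates a function or one of its derivatives at a point, then $\widehat L=(Lb_\nu)_\nu$ belongs to $\ell^2$, and $LG=\sum\zeta_\nu\widehat L_\nu$. Write $p=\sum\widehat p_\nu b_\nu$, so that $\|\widehat p\|=\|p\|_*$ and $Lp=\widehat L\cdot\widehat p$.

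Condition on the scalar observations one at a time. Each functional is fixed once the earlier observations are known. By induction, the conditional law of $(\zeta_\nu)$ is Gaussian. Its covariance is the orthogonal projection $\Pi$ onto the orthogonal complement of the vectors $\widehat L$ used so far.

By hypothesis $\Pi\widehat p=\widehat p$. If $\Lambda p=0$, the event in question does not occur. Otherwise $\Lambda F$ is conditionally normal with standard deviation
$$s=\|\Pi\widehat\Lambda\|\ge\frac{|\widehat\Lambda\cdot\widehat p|}{\|\widehat p\|}=\frac{|\Lambda p|}{\|p\|_*}.$$
Its density is at most $1/(s\sqrt{2\pi})$. So the conditional probability of the event is at most $2\delta/\sqrt{2\pi}\le\delta$. $\square$

*Proof of Lemma 2.3.* Let $c_{ab}$ be the coefficient of $t^ay^b$ in the Taylor expansion of $f$ at $0$. Let $S$ be the set of the fifteen pairs with $a+b\ge2$ and $3a+5b\le19$.

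For an affine function $\ell(a,b)=\ell_0+\ell_1a+\ell_2b$, the operator $\ell_0+\ell_1t\partial_t+\ell_2y\partial_y$ multiplies $t^ay^b$ by $\ell(a,b)$. Applied to $f$, it gives zero at each $(T_i,Y_i)$. Taylor expansion through degree six therefore yields
$$\sum_{(a,b)\in S}\ell(a,b)\,c_{ab}T_i^aY_i^b=O(r^{20\theta_i})\qquad(1\le i\le5).\tag{A.1}$$

With the integers $\lambda_{ab}$ of the table below, put
$$\gamma_{ab}=|c_{ab}|\,r^{-\lambda_{ab}},\qquad\Gamma=\max_S\gamma_{ab},\qquad E_i(a,b)=\lambda_{ab}+(3a+5b)\theta_i.$$
Then $|c_{ab}T_i^aY_i^b|\asymp\gamma_{ab}\,r^{E_i(a,b)}$.

| $(a,b)$ | $\lambda_{ab}$ | $E_1$ | $E_2$ | $E_3$ | $E_4$ | $E_5$ | $\ell$ |
|---|---|---|---|---|---|---|---|
| (3,2) | 81 | 77905 | 29265 | 11025 | 4185 | **1620** | $3a+5b-18$ |
| (6,0) | 162 | 73890 | 27810 | 10530 | 4050 | **1620** | $b-3$ |
| (1,3) | 162 | 73890 | 27810 | 10530 | 4050 | **1620** | $1$ |
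| (5,0) | 810 | 62250 | 23850 | 9450 | **4050** | 2025 | $a+2b-6$ |
| (0,3) | 810 | 62250 | 23850 | **9450** | 4050 | 2025 | $a+b-4$ |
| (3,1) | 1386 | 58730 | 22890 | **9450** | 4410 | 2520 | $b$ |
| (4,0) | 2538 | 51690 | 20970 | **9450** | 5130 | 3510 | $1$ |
| (4,1) | 378 | 70010 | 26490 | 10170 | **4050** | 1755 | $b-2$ |
| (2,2) | 594 | 66130 | 25170 | 9810 | **4050** | 1890 | $1$ |
| (2,1) | 4074 | 49130 | **20970** | 10410 | 6450 | 4965 | $a$ |
| (0,2) | 5610 | 46570 | **20970** | 11370 | 7770 | 6420 | $1$ |
| (1,2) | 2922 | 56170 | **22890** | 10410 | 5730 | 3975 | $a+2b-4$ |
| (1,1) | 13802 | **46570** | 26090 | 18410 | 15530 | 14450 | $b$ |
| (3,0) | 9706 | **46570** | 23530 | 14890 | 11650 | 10435 | $a-2$ |
| (2,0) | 21994 | **46570** | 31210 | 25450 | 23290 | 22480 | $1$ |

Each row specifies a function $\ell$ and, through its bold entry, an index $i$. The bold entry is at most $20\theta_i$, and $\ell$ does not vanish at the pair of that row. Inspection of column $E_i$ shows that every other pair has at least one of three properties:

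- $\ell$ vanishes at it;
- its entry exceeds the bold entry, by at least one;
- its entry equals the bold entry, and it occurs in an earlier row.

Go through the rows in order. For each, divide (A.1) by $r$ raised to the bold entry. The three kinds of pairs contribute, respectively, nothing, $O(r\Gamma)$, and bounded multiples of quantities $\gamma$ already estimated. By induction,
$$\gamma_{ab}\le C(1+r\Gamma)\qquad\text{for all }(a,b)\in S,$$
where $C$ depends only on $A$. Hence $\Gamma\le2C$ for small $r$. The rows $(2,0)$, $(1,1)$ and $(0,2)$ give the assertion. $\square$
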